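# Testing the number of active components of a sparse additive function

Claude

*Autonomous unpublished manuscript*

**Abstract.** An additive function of $d$ variables, with Sobolev components of known smoothness $\tau$, is observed in Gaussian white noise of level $\epsilon$. Gayraud and Ingster found how large $K$ components must be in order to reject a constant signal. We study how far this null hypothesis can be enlarged. We test "at most $K_0$ components are active" against "at least $K_0+K$ components have norm at least $r$", and obtain the minimax separation rate whenever $\epsilon^2\log d\le1$ and $K_0+K\le d/8$.

Let $K=d^{1-b}$ and $\log d=o(\epsilon^{-2/(2\tau+1)})$. For $b<1/2$, the detection rate survives exactly up to $K_0$ of order
$$d^{\frac12+\frac{1/2-b}{4\tau+1}}(\log d)^{\frac{6\tau+2}{4\tau+1}}.$$
For sparse vectors the limit is $\sqrt d$. It is also $\sqrt d$ when smoothness is imposed on the whole function and $K_0\le K$. For $b>1/2$, the detection rate always survives, but the sharp detection constant fails once $K_0\ge Kd^{-\delta}$, for some $\delta>0$.

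## 1. Introduction

Sparse additive models make nonparametric inference possible when the number of variables is large. Their usefulness depends on the number of active components, so it is natural to ask what the data reveal about that number. Consider the model
$$dX(t)=f(t)\,dt+\epsilon\,dW(t),\qquad f(t)=\mathrm{const}+\sum_{j=1}^d f_j(t_j),\qquad t\in[0,1]^d. \tag{1.1}$$
Each $f_j$ is $1$-periodic, has mean zero, and lies in the unit Sobolev ball of smoothness $\tau>0$. A component is *active* if it is not zero.

Gayraud and Ingster [10] tested "no component is active" against "$K=d^{1-b}$ components are active, each with norm at least $r$". They reached two conclusions.

- The boundaries are those of a sparse Gaussian vector, once the size of an entry is replaced by a certain quantity $a(r)$.
- The boundaries do not change if the constraints are put on the whole function instead of on each component.

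Ingster and Lepski [12] had obtained rates in a related multichannel model. Kotekal and Gao [14] later found non-asymptotic rates for every sparsity and for general ellipsoids. In all these works the null hypothesis has no active component. Recovery of the active set is studied in [4], and testing the sparsity of a vector in [7].

Here we consider the problem
$$H_0:\ \#\{j:f_j\ne0\}\le K_0\qquad\text{versus}\qquad H_1:\ \#\{j:\|f_j\|_2\ge r\}\ge K_0+K. \tag{1.2}$$
Our questions are: *what is the separation rate, and how large can $K_0$ be before the results of [10] fail?*

The main result, Theorem 5.1, gives the rate for all $K_0+K\le d/8$, provided $\epsilon^2\log d\le1$. We know of no earlier result on (1.2) with $K_0>0$. Under the growth condition $\log d=o(\epsilon^{-2/(2\tau+1)})$ of [10], we also establish the following.

For $b<1/2$, the detection rate tolerates polynomially more than $\sqrt d$ nuisance components, and we find the exact order. Below that order, even the limiting error probability is unchanged. The vector model tolerates only $O(\sqrt d)$. So does the model with a global smoothness constraint, which we solve for $K_0\le K$. Hence neither conclusion of [10] extends to (1.2).

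For $b>1/2$, the detection rate is valid for every $K_0$ in our range. The sharp constant is not valid when $K_0\ge Kd^{-\delta}$. We do not determine the constant that replaces it.

Informally, a nuisance component does most harm when it is just too small to be seen on its own. In the moderate case the least favourable alternatives have very high frequencies, and the Sobolev ball contains no component of that size at those frequencies.

The lower bounds on rates use moment matching, as in [15, 6, 7, 18]. The upper bounds build on the trigonometric statistics of [13, 7] and the polynomial statistics of [6, 18]. The new ingredient is a product of radial functions over frequency blocks, with degrees that decrease geometrically. It approximates the indicator of $\{f_j=0\}$ on the whole Sobolev ball.

Section 2 discusses the vector model, and Section 3 passes to sequence space. Section 4 describes the extremal problem behind the rate. Section 5 states the main results, and Section 6 treats global smoothness. Section 7 contains the remaining proofs.

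## 2. Testing sparsity in a vectorial Gaussian model

Let $X_j=v_j+\eta_j$, $j\le d$, where $v_j\ge0$ and the $\eta_j$ are independent standard Gaussian variables. Suppose that $K=d^{1-b}$ entries equal $a$ and the others vanish. By [11, 8], the boundary for rejecting $v=0$ is $a\asymp\sqrt d/K$ when $b\le1/2$. When $b>1/2$, it is $a\sim\varphi(b)T_d$, where $T_d=\sqrt{\log d}$ and
$$\varphi(b)=\begin{cases}\sqrt{2b-1},&1/2<b\le3/4,\\ \sqrt2\,(1-\sqrt{1-b}),&3/4<b<1.\end{cases}$$
For equal entries and $b>1/2$, Cai, Jin and Low [5] showed that their proportion can be estimated throughout the detectable region. For arbitrary signed entries, Carpentier and Verzelen [7] showed that a $K_0$-sparse null hypothesis starts to affect the rate at $K_0\asymp\sqrt d$. For comparison we record a one-sided version of their lower bound.

**Proposition 2.1.** *Let $K=\lfloor d^{1-b}\rfloor$ with $b\in(0,1/2)$, and let $K_0+K\le d/8$. Test "at most $K_0$ entries are nonzero" against "at least $K_0+K$ entries are at least $a$". If $a=O(\sqrt d/K)$ and $K_0/\sqrt d\to\infty$, then the minimax total error probability tends to $1$.*

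## 3. Transformation of the testing problem

Projecting (1.1) on the real Fourier basis in each variable gives
$$x_{j,k}=\theta_{j,k}+\epsilon\eta_{j,k},\qquad j\le d,\quad k\in\mathbb Z\setminus\{0\},$$
with independent standard Gaussian $\eta_{j,k}$. Write $x_j=(x_{j,k})_k$ and $\theta_j=(\theta_{j,k})_k$. Let $\|\cdot\|$ be the $l_2$-norm, and put
$$\|\theta\|_{(\tau)}^2=\sum_k(2\pi|k|)^{2\tau}\theta_k^2,\qquad S_\tau=\{\theta:\|\theta\|_{(\tau)}\le1\}.$$
For $\theta\in S_\tau$ and real $m>0$,
$$\sum_{|k|>m}\theta_k^2\le m^{-2\tau}. \tag{3.1}$$

Both hypotheses in (1.2) require $\theta_j\in S_\tau$ for all $j$. Let $\gamma$ be the infimum, over all tests, of the sum of the maximal type I and type II error probabilities. Tests may depend on $\tau,\epsilon,K_0,K$ and $r$. Throughout, $K\ge1$ and $K_0\ge0$ are integers with
$$K_0+K\le d/8.$$
The symbols $\lesssim$ and $\asymp$ hide constants that depend only on fixed parameters, such as $\tau$, $b$ and the error level $\alpha$. Limits are taken as $d\to\infty$.

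## 4. Extremal problem

The detection problem is governed by
$$a^2(r)=\frac1{2\epsilon^4}\inf\Big\{\sum_k\theta_k^4:\ \theta\in S_\tau,\ \|\theta\|\ge r\Big\}.$$
We use the following facts from [10, Section 4], valid as $r\to0$. First,
$$a(r)\sim c(\tau)\,r^{2+1/(2\tau)}\epsilon^{-2}.$$
The minimizer $\theta^\star$ is supported on $|k|\le m\asymp r^{-1/\tau}$ and satisfies $\max_k(\theta_k^\star)^2\asymp r^2/m$. The weights $w_k=(\theta_k^\star)^2/(2\epsilon^2a(r))$ satisfy
$$\sum_kw_k^2=\tfrac12,\qquad \bar w:=\max_kw_k\asymp m^{-1/2},\qquad \epsilon^{-2}\sum_kw_k\theta_k^2\ge a(r) \tag{4.1}$$
for all $\theta\in S_\tau$ with $\|\theta\|\ge r$.

Problem (1.2) leads to a different extremal problem. We need a function $F:S_\tau\to[0,1]$ with $F(0)=1$ that falls as fast as possible away from $0$ and has an unbiased estimator of prescribed variance. For $t>0$ put
$$\rho^2(t)=(\epsilon^4t)^{2\tau/(4\tau+1)}+\epsilon^2t.$$

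**Proposition 4.1.** *There are constants $c_1,C_1>0$, depending only on $\tau$, with the following property. Let $t\ge1$, let $h\ge1$ be an integer, and let $s\ge h\rho(t)/t$. Then there are $\bar m>0$, a function $F$ with $F(0)=1$, and a statistic $\widehat F$ of $(x_{j,k})_{|k|\le\bar m}$ such that, for all $\theta\in S_\tau$,*
$$\sum_{|k|>\bar m}\theta_k^2\le\frac{s^2}4,\qquad 0\le F(\theta)\le\exp\Big\{-c_1h\min\Big(1,\ s^{-2}\sum_{|k|\le\bar m}\theta_k^2\Big)\Big\},$$
$$E_\theta\widehat F=F(\theta),\qquad E_\theta\widehat F^2\le e^{C_1t}.$$

The dual problem asks for two measures with different masses and equal moments. Write $|\nu|$ for the mass of $\nu$.

**Lemma 4.1.** *Let $D\ge1$ be an integer, let $\lambda\in(0,1)$, and put $\Gamma=\sinh^2(2D\operatorname{artanh}\lambda)$. There are positive measures $\nu_0,\nu_1$ on $[\lambda^2,1]$, with equal moments of orders $1,\dots,D$, such that*
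$$|\nu_1|=|\nu_0|+1,\qquad|\nu_0|\le\Gamma,\qquad\int u\,d\nu_i\le\Gamma/D^2.$$

*Proof.* Let $Q(u)$ be the Chebyshev polynomial of degree $2D$ evaluated at $(1+\lambda^2-2u)/(1-\lambda^2)$. Let $u_0<\dots<u_{2D}$ be the points of $[\lambda^2,1]$ where $Q(u_i)=(-1)^i$.

Lagrange interpolation gives $P(0)=\sum_ic_iP(u_i)$ for $\deg P\le2D$, and $c_i$ has sign $(-1)^i$. Thus $\sum c_i=1$ and $\sum|c_i|=Q(0)=\cosh(4D\operatorname{artanh}\lambda)$. The negative $c_i$ therefore sum to $-\Gamma$.

Define the Fejér polynomial $V$, of degree $D$, by
$$V(\sin^2y)=\Big(\frac{\sin(D+1)y}{(D+1)\sin y}\Big)^2.$$
It satisfies $V(0)=1$ and $0\le V(u)\le\min\{1,1/(D^2u)\}$ on $(0,1]$. Let $\nu_1$ and $\nu_0$ be the positive and negative parts of $\sum_ic_iV(u_i)\delta_{u_i}$. Then $\int P\,d(\nu_1-\nu_0)=P(0)$ for $\deg P\le D$. The bounds for $\nu_0$ follow from those on $V$, and $\nu_1$ has the same first moment. ∎

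## 5. Main results

Set
$$N_0=\log\Big(1+\frac d{K^2}\Big),\qquad \Lambda=\operatorname{arsinh}\sqrt{\frac{K_0}K},\qquad N=\Lambda+\log\Big(e+\frac{K_0^2}d\Big),$$
and
$$r^\star=\rho(N_0)+\frac\Lambda N\,\rho(N). \tag{5.1}$$

**Theorem 5.1.** *For $\tau>0$ and $\alpha\in(0,1)$, there are $c,C>0$ such that the following holds whenever $\epsilon^2\log d\le1$ and $K_0+K\le d/8$.*

- *(i) Lower bound. If $r\le cr^\star$, then $\gamma\ge1-\alpha$.*
- *(ii) Upper bound. If $r\ge Cr^\star$, then $\gamma\le\alpha$.*

The first term of (5.1) is the detection rate of [10, 12, 14]. The second term is the cost of the composite null hypothesis.

### 5.1. Moderate sparsity

Define
$$K_0^\star=\sqrt d\,\Big(\frac K{\sqrt d}\Big)^{1/(4\tau+1)}(\log d)^{(6\tau+2)/(4\tau+1)}.$$
Let $\Phi$ be the standard Gaussian distribution function.

**Theorem 5.2.** *Let $K=\lfloor d^{1-b}\rfloor$ with $b\in(0,1/2)$, and let $\log d=O(\epsilon^{-2/(2\tau+1)})$. Then $r^\star\asymp\rho(N_0)$ if and only if $K_0=O(K_0^\star)$.*

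*Suppose further that $Ka(r)/\sqrt d\to u\in(0,\infty)$.*

- *(i) If $K_0/K_0^\star\to0$, then $\gamma\to2\Phi(-u/2)$, as for $K_0=0$.*
- *(ii) If $K_0/K_0^\star\to\infty$, then $\gamma\to1$.*

The same tools show when the active components can be counted.

**Corollary 5.1.** *Let $K=\lfloor d^{1-b}\rfloor$ with $b\in(0,1/2)$, and let $\epsilon^2\log d\le1$. Consider signals with at most $K$ active components, each in $S_\tau$ and of norm at least $r$. Their number can be estimated with error $o_P(K)$, uniformly, if and only if*
$$r\log d/\rho(\log d)\to\infty.$$

**Remark 5.1.** Under the growth condition of [10], recovery of the active set requires $r\gtrsim\rho(\log d)$; see [4]. The rate for counting is thus smaller than the rate for selection by a factor $\log d$. It exceeds the rate for detection by a power of $d$.

### 5.2. High sparsity

For $K=\lfloor d^{1-b}\rfloor$ with $b>1/2$, we have $N\lesssim\log d\asymp N_0$. Hence $r^\star\asymp\rho(\log d)$ for every admissible $K_0$. The constant behaves differently.

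**Theorem 5.3.** *Let $K=\lfloor d^{1-b}\rfloor$ with $b\in(1/2,1)$, and let $\log d=o(\epsilon^{-2/(2\tau+1)})$. There is $\delta=\delta(b,\tau)>0$ such that $\gamma\to1$ whenever*
$$K_0\ge Kd^{-\delta}\qquad\text{and}\qquad\limsup a(r)/T_d\le\varphi(b)+\delta.$$

**Remark 5.2.** By [10], the boundary $\varphi(b)$ can be attained without knowing $b$. Theorem 5.3 shows that, in a band above this boundary, the signal is detectable but cannot be told from signals with polynomially fewer components.

## 6. Extended problem

Following [10, Section 6], replace the constraints $\theta_j\in S_\tau$ in both hypotheses by
$$\sum_{j=1}^d\|\theta_j\|_{(\tau)}^2\le K_0+K. \tag{6.1}$$
We keep the componentwise separation of (1.2). The lower bound below then holds for any larger alternative as well.

**Theorem 6.1.** *Let $K_0\le K$ and $\log d\le\epsilon^{-2/(2\tau+1)}$. Under (6.1), both assertions of Theorem 5.1 hold with $r^\star$ replaced by*
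$$r^\star_{\rm ext}=\rho(N_0)+\rho\Big(\frac{K_0^2}{K^2N^3}\Big),\qquad\text{where }\rho(0)=0.$$

**Remark 6.1.** Let $K=\lfloor d^{1-b}\rfloor$ with $b<1/2$. Then $r^\star_{\rm ext}\asymp\rho(N_0)$ if and only if $K_0=O(\sqrt d)$. For $K_0\asymp K_0^\star$, the ratio $r^\star_{\rm ext}/r^\star$ grows polynomially in $d$.

## 7. Proofs

### 7.1. Properties of test statistics

Let $\zeta$ have independent standard complex Gaussian coordinates, with $E|\zeta_k|^2=1$. The first lemma is the Bargmann isometry [2].

**Lemma 7.1.** *Let $F$ be entire and of exponential type on $\mathbb C^m$, and real on $\mathbb R^m$. Put $\widehat F(x)=EF(x+i\epsilon\eta')$, where $\eta'\sim\mathcal N(0,I_m)$. If $x\sim\mathcal N(\theta,\epsilon^2I_m)$, then*
$$E\widehat F(x)=F(\theta),\qquad E\widehat F^2(x)=E|F(\theta+\epsilon\zeta)|^2.$$

*Proof.* Write $F(\theta+\epsilon z)=\sum_{\mathbf n}c_{\mathbf n}z^{\mathbf n}$. Then $\widehat F(\theta+\epsilon\eta)=\sum_{\mathbf n}c_{\mathbf n}\mathrm{He}_{\mathbf n}(\eta)$, where $\mathrm{He}_{\mathbf n}$ are the Hermite polynomials. The mean is $c_{\mathbf 0}$, and both second moments equal $\sum c_{\mathbf n}^2\,\mathbf n!$. ∎

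Write $\operatorname{sinc}z=(\sin z)/z$.

**Lemma 7.2.** *Let $\theta\in\mathbb R^m$ and $Y=\sum_k(\theta_k+\epsilon\zeta_k)^2$. There is an absolute constant $C$ such that, for $q\ge1$, $h\ge1$, $s>0$ and $v=h\epsilon/s$,*
$$(E|Y|^q)^{1/q}\le2\|\theta\|^2+C\epsilon^2(\sqrt{mq}+q), \tag{7.1}$$
$$E|\operatorname{sinc}(\sqrt Y/s)|^{4h}\le\exp\{C(1+v^2+(v^4m)^{1/3})\}. \tag{7.2}$$

*Proof.* After a real rotation,
$$Y=(\|\theta\|+\epsilon\zeta_1)^2+\epsilon^2W,\qquad W=\sum_{k\ge2}\zeta_k^2.$$
Expanding $E|e^{yW/2}|^2=(1-y^2)^{-(m-1)/2}$ for $|y|<1$ gives
$$E|W|^{2n}=4^nn!\prod_{i=0}^{n-1}\Big(\frac{m-1}2+i\Big)\le(2n(m+2n))^n.$$
Hence $(E|W|^q)^{1/q}\le C(\sqrt{mq}+q)$, and (7.1) follows.

If $y^2=z^2+w$, then $\min(|y-z|,|y+z|)\le|w|^{1/2}$. Therefore
$$|\operatorname{Im}\sqrt Y|\le\epsilon\big(|\operatorname{Im}\zeta_1|+|W|^{1/2}\big).$$
Since $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}$, the left side of (7.2) is at most $2e^{4v^2}Ee^{4v|W|^{1/2}}$.

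By the moment bound and Markov's inequality, $|W|$ is stochastically smaller than $C(\sqrt{m\xi}+\xi)$, where $\xi-1$ is standard exponential. Young's inequality gives
$$Cv\big((m\xi)^{1/4}+\xi^{1/2}\big)\le\xi/2+C'\big(v^2+(v^4m)^{1/3}\big).$$
This proves (7.2). ∎

The bound (7.2) does not depend on $\theta$.

*Proof of Proposition 4.1.* Write $\rho=\rho(t)$ and $m_l=(2^{-l}\rho)^{-1/\tau}$. By the definition of $\rho$,
$$\epsilon^2t\le\rho^2,\qquad\epsilon^4tm_0\le\rho^4. \tag{7.3}$$
Let $L\ge0$ be the least integer with $2^{-L}\rho\le s/2$, and put $\bar m=m_L$. The tail bound follows from (3.1).

Let $e_0$ be the sum of $\theta_k^2$ over $|k|\le m_0$. For $1\le l\le L$, let $e_l$ be the sum over $m_{l-1}<|k|\le m_l$. On $S_\tau$ we have $e_l\le R_l^2$, where $R_l=2^{1-l}\rho>s/2$.

Let $p_l$ be the least odd integer that is at least $6R_l/s$. Then $3\le p_l\le10R_l/s$. Define
$$P_0(e)=\operatorname{sinc}(\sqrt e/s),\qquad P_l(R_l^2\sin^2y)=\frac{\sin p_ly}{p_l\sin y},\qquad F=\prod_{l=0}^LP_l(e_l)^{2h}.$$
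For $l\ge1$, $P_l$ is a polynomial of degree $(p_l-1)/2$. Clearly $F(0)=1$.

*Decay.* We claim that, for an absolute $c>0$,
$$|P_l(e_l)|\le\exp\{-c\min(1,e_l/s^2)\}. \tag{7.4}$$
For $l=0$ this is elementary and holds for all $e_0\ge0$.

For $l\ge1$, write $e_l=R_l^2\sin^2y$ with $y\in[0,\pi/2]$. If $p_l\sin y\ge2$, then $|P_l|\le1/2$. Otherwise $p_ly\le\pi$, and
$$0\le P_l=p_l^{-1}\sum_{|i|<p_l/2}\cos2iy\le1-cp_l^2y^2\le1-ce_l/s^2.$$
Multiplying (7.4) over $l$ gives the required bound on $F$.

*Second moment.* Take $\widehat F$ from Lemma 7.1. The quantity $E|F(\theta+\epsilon\zeta)|^2$ factorizes over the blocks, and empty blocks contribute $1$.

For block $0$, we have $v=h\epsilon/s\le t\epsilon/\rho$. By (7.3), $v^2\le t$ and $v^4m_0\le t^3$. So (7.2) bounds this factor by $e^{Ct}$.

For $l\ge1$, $P_l$ is bounded by $1$ on $[0,R_l^2]$. Bernstein's bound on the growth of a polynomial off an interval gives, for complex $Y$,
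$$|P_l(Y)|^{4h}\le(2+4|Y|/R_l^2)^{n_l},\qquad n_l:=40\,t\,2^{-l}\ge2hp_l.$$
By (7.1) and (7.3), the $L^{n_l}$-norm of $2+4|Y|/R_l^2$ is at most $C2^{(2+1/(2\tau))l}$. Hence the logarithm of the $l$th factor is at most $Ct\,l\,2^{-l}$. These bounds sum to $O(t)$. ∎

### 7.2. Upper bound

*Proof of Theorem 5.1(ii).* We may assume $r\le1$, since otherwise the alternative is empty. Put
$$A=(1-e^{-c_1})^{-1},\qquad C_2=4(A+1).$$
We first choose $C_0=C_0(\tau,\alpha)$ large, and then the constant $C$ of the theorem. Since $K_0/K\le e^{2\Lambda}$,
$$N\le5\Lambda+\log(e+K^2/d). \tag{7.5}$$

**Case 1: $\Lambda\ge N/10$ or $K\le C_0\sqrt d$.** Put
$$t=2\log\big(1+(K_0+\sqrt d)/K\big)+t_0,$$
where $t_0=t_0(\alpha)$ is large. Then $t\lesssim1+\Lambda+N_0$.

If $\Lambda\ge N/10$, this gives $\rho(t)\lesssim r^\star$. Otherwise $K\le C_0\sqrt d$, and (7.5) gives $N\lesssim1\lesssim N_0$. So again $\rho(t)\lesssim r^\star$.

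Let $m=(2/r)^{1/\tau}$, and let $B_j$ be the indicator of
$$\sum_{|k|\le m}(x_{j,k}^2-\epsilon^2)>r^2/2.$$
By (3.1), a component of norm at least $r$ has energy at least $3r^2/4$ on $|k|\le m$.

We use [3, Lemma 8.1]. A chi-square variable with $n$ degrees of freedom and noncentrality $\mu$ deviates from its mean by more than $2\sqrt{(n+2\mu)t}+2t$, in a given direction, with probability at most $e^{-t}$. For large $C$, it follows that $p=P_0(B_j=1)\le e^{-t}$. Also $P_{\theta_j}(B_j=0)\le e^{-t}$ when $\|\theta_j\|\ge r$. For every $\theta_j$ we have $P_{\theta_j}(B_j=1)\ge p$.

Under $H_0$, the sum $\sum B_j$ is stochastically smaller than $K_0+\mathrm{Bin}(d-K_0,p)$. Under $H_1$, it is stochastically larger than
$$\mathrm{Bin}(K_0+K,1-e^{-t})+\mathrm{Bin}(d-K_0-K,p),$$
with independent summands. The two means differ by at least $K-2(K_0+K)e^{-t}\ge K/2$. Both variances are at most $de^{-t}\le e^{-t_0}K^2$. Chebyshev's inequality settles this case.

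In the two remaining cases put $t=\max\{1,N/(4C_1)\}$. Then $t\asymp N$ and $e^{C_1t}\le e^{C_1+N/4}$.

**Case 2: $\Lambda<N/10$ and $C_0\sqrt d<K\le C_2K_0$.** Here $\Lambda\gtrsim1$. Choose an integer $h\asymp\Lambda$ such that
$$e^{-3c_1h/4}\le\frac K{4(K_0+K)}.$$
For large $C$, Proposition 4.1 applies with $s=r$. The statistic
$$\widehat K=\sum_{j=1}^d\big(1-\widehat F(x_j)\big) \tag{7.6}$$
has mean at most $K_0$ under $H_0$, and at least $K_0+3K/4$ under $H_1$.

By (7.5), $N\le2\log(e+K^2/d)$. Hence
$$\operatorname{Var}\widehat K\le de^{C_1}(e+K^2/d)^{1/2}.$$
This is an arbitrarily small multiple of $K^2$ when $C_0$ is large. We reject if $\widehat K>K_0+K/2$.

**Case 3: $K>C_0\sqrt d$ and $K>C_2K_0$.** Put
$$K_*=\max(K_0,\ C_0\sqrt d/C_2),\qquad s^2=\frac{Kr^2}{C_2K_*}\ge r^2.$$
We check that $s\ge\rho(t)/t$ for large $C$. If $K_*=K_0$, this follows from $\Lambda^2\asymp K_0/K$. Otherwise $N\asymp1$, and it follows from $(\sqrt d/K)\rho^2(1)\lesssim\rho^2(N_0)$.

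Apply Proposition 4.1 with $h=1$. For finitely supported weights $q_k\in[0,1]$, let
$$Z=\sum_{j=1}^d\Big[As^2\big(1-\widehat F(x_j)\big)+\sum_{|k|>\bar m}q_k(x_{j,k}^2-\epsilon^2)\Big]. \tag{7.7}$$
Denote the mean of the $j$th term by $g(\theta_j)$. Since $A(1-e^{-c_1y})\ge y$ on $[0,1]$, we have on $S_\tau$
$$g(0)=0,\qquad\min\Big(s^2,\sum_kq_k\theta_k^2\Big)\le g(\theta)\le(A+1)s^2. \tag{7.8}$$
The two parts of each term are independent, so
$$\operatorname{Var}Z\le dA^2s^4e^{C_1t}+2d\epsilon^4\sum_kq_k^2+4\epsilon^2EZ. \tag{7.9}$$

Take $q_k=1$ for $|k|\le(2/r)^{1/\tau}$, and $q_k=0$ otherwise. Then $EZ\le Kr^2/4$ under $H_0$, and $EZ\ge3Kr^2/4$ under $H_1$.

Divided by $(Kr^2)^2$, the first term of (7.9) is at most a constant depending on $\tau$ times $(d/K_*^2)(e+K_*^2/d)^{1/4}$. This is small for large $C_0$. Since $r\ge C\rho(N_0)$ and $N_0\asymp d/K^2$, both
$$\frac{d\epsilon^4r^{-1/\tau}}{(Kr^2)^2}\qquad\text{and}\qquad\frac{\epsilon^2}{Kr^2}$$
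are small for large $C$. By Chebyshev's inequality, the test $Z>Kr^2/2$ has total error at most $\alpha$. ∎

*Proof of Theorem 5.2, except for the lower bound in (i).* The growth condition gives $\rho^2(\log d)\asymp(\epsilon^4\log d)^{2\tau/(4\tau+1)}$. Hence
$$\frac{\rho^2(\log d)}{\log^2d}\asymp\frac K{K_0^\star}\,\rho^2(N_0). \tag{7.10}$$
Fix $0<\kappa<(1/2-b)/(4\tau+1)$. If $K_0\le d^{1/2+\kappa}$, the square of the second term of (5.1) is at most $(K_0/K)\rho^2(1)=o(\rho^2(N_0))$.

Otherwise $N\asymp\log d$. By (7.10), the squared ratio of the second term to the first is then of order $\Lambda^2K/K_0^\star$. Since $K_0^\star=o(K)$, the first assertion follows. Part (ii) follows from Theorem 5.1(i), because $r\asymp\rho(N_0)$.

For (i), use (7.7) with
$$t=\kappa\log d/C_1,\qquad h=1,\qquad s=\rho(t)/t,\qquad q_k=w_k/\bar w.$$
Put $Z'=\bar wZ/(\epsilon^2\sqrt d)$. By (4.1) and (7.10),
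$$\bar ws^2/\epsilon^2\asymp a(r)K/K_0^\star\asymp\sqrt d/K_0^\star.$$
So (7.8) gives $EZ'\lesssim K_0/K_0^\star\to0$ under $H_0$. Under $H_1$, for large $d$, it gives $EZ'\ge Ka(r)/\sqrt d\to u$.

The centred statistic has three parts.

- The part containing $\widehat F$ has variance $O(d^{1+\kappa}/(K_0^\star)^2)=o(1)$.
- The part that is linear in the noise has variance at most $4d^{-1/2}EZ'$.
- The rest is $d^{-1/2}\sum_j\sum_{|k|>\bar m}w_k(\eta_{j,k}^2-1)$. Its $d$ summands are i.i.d., with variance $\sigma^2\le1$ and fourth moment at most $15\sigma^4$.

By the Berry–Esseen theorem, both errors of the test $Z'>u/2$ are at most $\Phi(-u/2)+o(1)$. ∎

*Proof of the upper bound in Theorem 6.1.* Let $m=(32/r^2)^{1/(2\tau)}$. By (6.1), at most $K/4$ components have energy above $r^2/4$ on $|k|>m$. Thus, under $H_1$, at least $K_0+3K/4$ components satisfy
$$e_j:=\sum_{|k|\le m}\theta_{j,k}^2\ge3r^2/4.$$
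If $K\le C_0\sqrt d$, the count of Case 1 applies with this $m$, and $t\lesssim N_0$. That argument needs no other information about the components.

Otherwise put $K_*=\max(K_0,C_0\sqrt d)$, $y=K_*/K\le1$ and $s^2=r^2/y$. Use (7.6) with $F(\theta_j)=\operatorname{sinc}^{2h}(\sqrt{e_j}/s)$. By (7.4), we can choose an absolute constant $h$ such that $F\le e^{-4y}$ when $e_j\ge3r^2/4$.

Under $H_0$, $E\widehat K\le K_0$. Under $H_1$,
$$E\widehat K-K_0\ge K\big[\tfrac34(1-e^{-4y})-ye^{-4y}\big]\ge\tfrac K2(1-e^{-4y})\ge K_*/4.$$

We have $r\gtrsim C\rho(y^2/N^3)$. For $v=h\epsilon/s$, this gives
$$v^4m\lesssim C^{-4}N^3,\qquad v^2\lesssim C^{-2}(\epsilon^2N^{6\tau})^{1/(4\tau+1)}\lesssim C^{-2}N,$$
where the last step uses the growth condition. For large $C$, Lemma 7.1 and (7.2) give $\operatorname{Var}\widehat K\le C'de^{N/4}$, with $C'$ absolute. Since $N\le1+\log(e+K_*^2/d)$, this is a small multiple of $K_*^2$ for large $C_0$. Chebyshev's inequality completes the proof. ∎

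### 7.3. Lower bound

Let $\epsilon^2\log d\le1$ and $0<t\lesssim\log d$. There are an integer $m\ge1$ and a number $R\asymp\rho(t)$ such that
$$(2\pi m)^\tau R\le1,\qquad m\log\cosh\frac{R^2}{m\epsilon^2}\le t. \tag{7.11}$$
To see this, use $\log\cosh y\le\min(y,y^2/2)$ and take the better of two choices. The first is $m=1$ and $R^2=\min(\epsilon^2t,(2\pi)^{-2\tau})$. The second is
$$m=\lceil(\epsilon^4t)^{-1/(4\tau+1)}\rceil,\qquad R=(2\pi m)^{-\tau},\qquad\text{for which}\quad\frac{R^4}{2m\epsilon^4}\le t. \tag{7.12}$$

*Proof of Theorem 5.1(i).* We treat the two terms of (5.1) separately.

**First term.** This is the classical argument of [1]. Fix $K_0$ components of norm $R$, identical under both hypotheses. Under $H_1$, choose $K$ of the other $n=d-K_0$ indices uniformly. Give them coefficients $\pm R/\sqrt m$ for $1\le k\le m$, with independent fair signs.

Use (7.11) with $t=c'N_0$, where $c'\le1$. The overlap of two independent supports is dominated in the convex order by $\mathrm{Bin}(K,K/n)$. So the second moment of the likelihood ratio is at most
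$$\exp\{K^2(e^t-1)/n\}\le e^{2c'}.$$
For small $c'$, this gives $\gamma\ge1-\alpha$ whenever $r\le R\asymp\rho(N_0)$.

**Second term: reduction.** We may assume
$$K\ge d^{1/3},\qquad K_0\ge C_0\sqrt d, \tag{7.13}$$
with $C_0$ large, because otherwise the first term dominates. Indeed, if $K<d^{1/3}$, then $N\lesssim N_0$. If $K_0<C_0\sqrt d$, then $N\asymp1+\Lambda$, and there are two possibilities:

- If $\Lambda\ge1$, then $N\lesssim N_0$.
- If $\Lambda<1$, then $\Lambda^4\lesssim N_0$, so $\Lambda\rho(1)\lesssim\rho(\Lambda^4)\lesssim\rho(N_0)$.

Condition (7.13) also forces $d\ge C_0^2$.

**Priors.** Put
$$J=\tfrac12\min(K_0,K^{3/2}),\qquad\Lambda'=\operatorname{arsinh}\sqrt{\frac J{3K}},\qquad D=\lceil N\rceil,\qquad\lambda=\tanh\frac{\Lambda'}{2D}.$$
Then $\Lambda'\le\Lambda$ and $\Lambda'\asymp\Lambda$. This is clear if $J=K_0/2$, and otherwise $\Lambda'\gtrsim\log d$. Hence $\lambda\asymp\Lambda/N$.

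Multiply the measures of Lemma 4.1 by $3K$. They then satisfy
$$J':=|\nu_0|\le J,\qquad|\nu_1|=J'+3K,\qquad\int u\,d\nu_i\le J/D^2. \tag{7.14}$$

Take $(m,R)$ from (7.11) with $t=N$. Let $B>e$ be a large constant, and let $n=\lceil d/2\rceil$. Under prior $i\in\{0,1\}$, draw $u_1,\dots,u_n$ independently from
$$(1-|\nu_i|/n)\,\delta_0+\nu_i/n.$$
This is a probability measure because $K_0+K\le d/8$. Set
$$\theta_{j,k}=\pm R\sqrt{u_j/(Bm)},\qquad1\le k\le m,$$
with independent fair signs. Among the remaining indices, fix $M=\lfloor K_0-J'-\min(J,K)\rfloor\ge0$ components of norm $R$ in $S_\tau$, identical under both priors.

Every active component lies in $S_\tau$ and has norm at least
$$\lambda R/\sqrt B\asymp\Lambda\rho(N)/N.$$

Let $U_i$ be the number of nonzero $u_j$ under prior $i$. By Chebyshev's inequality and (7.13), the events
$$U_0\le J'+\min(J,K),\qquad J'+2K+1\le U_1\le J'+4K$$
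have probability arbitrarily close to $1$ when $C_0$ is large. On these events,
$$M+U_0\le K_0,\qquad K_0+K\le M+U_1\le K_0+4K. \tag{7.15}$$

**Likelihood ratios.** Let $L_u$ be the likelihood ratio of $x_j$, given $u_j=u$, with respect to pure noise. Then
$$E_0L_uL_{u'}=\cosh^m\Big(\frac{R^2\sqrt{uu'}}{Bm\epsilon^2}\Big)=\sum_{l\ge0}c_lB^{-2l}(uu')^l,\qquad c_l\ge0,\quad\sum_lc_l\le e^N. \tag{7.16}$$
The two marginal densities of $x_j$ differ by $n^{-1}\int(L_u-1)\,d(\nu_1-\nu_0)$. The density under prior $0$ is at least $1/2$.

The moments of $\nu_1-\nu_0$ of orders $1,\dots,D$ vanish. By (7.14), the higher ones are at most $J$ in absolute value. The chi-square divergence between the marginals therefore satisfies
$$n\chi^2\le\frac{2J^2}nB^{-2D}e^N\le\frac{K_0^2}dB^{-2N}e^N\le(e/B)^2.$$
For large $B$, the two product mixtures are arbitrarily close in total variation. Together with (7.15), this proves the theorem. ∎

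*Proof of Proposition 2.1.* Use the same priors on $u_j$, with $v_j=u_j\sqrt N/B$. Give the $M$ fixed entries the value $\sqrt N$. The kernel in (7.16) becomes $\exp(Nuu'/B^2)$, which has the same properties. Hence the total error tends to $1$ if $a=o(\Lambda^2N^{-3/2})$.

If $K_0\le K$, then $\Lambda^2\asymp K_0/K$ and $N\asymp\log(K_0^2/d)$. If $K_0>K$, then $\Lambda^2N^{-3/2}\gtrsim(\log d)^{-3/2}$. In both cases $\sqrt d/K=o(\Lambda^2N^{-3/2})$. ∎

*Proof of the lower bound in Theorem 6.1.* The priors for the first term satisfy (6.1). For the second term we may assume $K_0\ge C_0\sqrt d$, since otherwise $K_0^2/(K^2N^3)\lesssim N_0$. Note that $\Lambda^2\asymp K_0/K$.

Take $(m,R')$ from (7.12) with $t=\Lambda^4/N^3$. Use the priors above with $R=R'N/\Lambda$ and $M=0$. Since $K_0\le K$, the events on $U_0$ and $U_1$ still give the required numbers of components. Also $R^4/(2m\epsilon^4)\le N$, so (7.16) holds.

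By (7.14), under either prior,
$$E\sum_j\|\theta_j\|_{(\tau)}^2\le\frac{N^2J}{B\Lambda^2D^2}\le\frac{C'K}B,$$
with $C'$ absolute. By Markov's inequality, (6.1) holds with high probability when $B$ is large. Every active component has norm at least
$$\lambda R/\sqrt B\asymp R'\asymp\rho\big(K_0^2/(K^2N^3)\big).\qquad∎$$

*Proof of the lower bound in Theorem 5.2(i).* Fix $K_0$ components equal to $\theta^\star$ under both hypotheses. On the other $n=d-K_0\sim d$ indices, use the prior of [10] under $H_1$. Each index is active with probability $p=(K+K^{2/3})/n$, and then has coefficients $\pm\theta_k^\star$. With probability tending to $1$, at least $K$ of them are active.

The likelihood ratio is $\prod_j(1+p(L_j-1))$, where $L_j$ is the likelihood ratio for one active component. Since $a(r)\to0$,
$$E_0(L_j-1)^2=\prod_k\cosh\big((\theta_k^\star/\epsilon)^2\big)-1\sim a^2(r).$$
By Nelson's inequality [16], the Ornstein–Uhlenbeck operator with correlation $1/\sqrt3$ is a contraction from $L^2$ to $L^4$. It maps the likelihood ratio built from $\sqrt3\,\theta^\star$ to $L_j$. Hence
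$$E_0(L_j-1)^4\le(e^{9a^2(r)}-1)^2.$$

The variables $p(L_j-1)$ thus have total variance tending to $u^2$, and they satisfy Lyapunov's condition. The log-likelihood ratio converges to $\mathcal N(-u^2/2,u^2)$ under the null hypothesis. This gives $\liminf\gamma\ge2\Phi(-u/2)$. ∎

*Proof of Corollary 5.1.* For sufficiency, use (7.6) with
$$s=r,\qquad t=(1/2-b)\log d/C_1,\qquad h=\lfloor rt/\rho(t)\rfloor\to\infty.$$
The bias is at most $Ke^{-3c_1h/4}=o(K)$. The variance is at most $d^{3/2-b}=o(K^2)$.

Conversely, suppose that $r=O(\rho(\log d)/\log d)$ along a subsequence. Use the moment-matching priors with $(K_0,K)$ replaced by $(\lfloor K/2\rfloor,\lfloor\kappa K\rfloor)$, where $\kappa\le1/8$ is fixed. Eventually $N\le\log d$, so $\rho(N)/N\ge\rho(\log d)/\log d$. For small $\kappa$, $\Lambda$ is large enough that all active components have norm at least $r$.

By (7.15), both priors concentrate on the class of the corollary, and their counts differ by at least $\lfloor\kappa K\rfloor$. The two mixtures are close in total variation, so the error cannot be $o_P(K)$. ∎

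*Proof of Theorem 5.3.* We obtain the priors from a convex minimization, in the spirit of [9, 17]. Write $T=T_d$.

Let $\beta=0$ if $b\le3/4$, and $\beta=2-\sqrt2/\varphi(b)$ otherwise. Then $\beta\in[0,1)$. Substitution shows that
$$\mathcal E(\mu)=1-(2-\beta)b+(1-\beta)(2-\beta)\mu^2/2$$
vanishes at $\mu=\varphi(b)$. We choose a small $\ell>0$ below, and then $\delta<\min(\ell,1-b)$. Put
$$\mu=\varphi(b)+(5+1/\tau)\ell,\qquad z_0=\mu T,\qquad I=[\mu T,(\mu+2\ell)T].$$

**Priors on one component.** Choose $r'$ with $a(r')\sim(\mu+3\ell)T$. Let $\theta^\star$, $w$ and $m$ correspond to $r'$. The growth condition gives $m/\log d\to\infty$ and $T\bar w\to0$.

For $z\in I$, let $\pi_z$ make the $\theta_k$ independent $\mathcal N(0,z(\theta_k^\star)^2/a(r'))$. Then
$$E\|\theta\|_{(\tau)}^2\le\frac{\mu+2\ell}{\mu+3\ell}+o(1),\qquad E\,\frac{\|\theta\|^2}{r'^2}\ge\frac\mu{\mu+3\ell}-o(1).$$
Both variables are weighted chi-square sums with weights $O(1/m)$. By Bernstein's inequality, outside an event of probability $2e^{-cm}=o(1/d)$,
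$$\theta\in S_\tau\qquad\text{and}\qquad\|\theta\|^2\ge r_1^2:=r'^2\mu/(\mu+4\ell).$$
The asymptotics of $a$ give
$$\liminf a(r_1)/T\ge\mu-(4+1/\tau)\ell=\varphi(b)+\ell.$$
Hence $r\le r_1$ eventually.

The likelihood ratio under $\pi_z$ is
$$L_z=\prod_k(1-2\varkappa_k)^{1/2}e^{\varkappa_kx_k^2/\epsilon^2},\qquad\varkappa_k=\varkappa_k(z)=\frac{zw_k}{1+2zw_k}.$$
It is analytic for complex $z=O(T)$. Gaussian integration gives
$$E_0\,|L_z|^2L_{z_0}^{-\beta}=\prod_k\frac{|1-2\varkappa_k(z)|\,(1-2\varkappa_k(z_0))^{-\beta/2}}{(1-4\operatorname{Re}\varkappa_k(z)+2\beta\varkappa_k(z_0))^{1/2}}.$$
In the logarithm, the terms linear in $\varkappa_k$ cancel. The cubic remainder is $O(T^3\bar w)=o(T^2)$. Using $\sum w_k^2=1/2$, we get, uniformly for $z=O(T)$,
$$\log E_0\,|L_z|^2L_{z_0}^{-\beta}=|z-\beta z_0|^2+\beta(1-\beta)z_0^2/2+o(T^2). \tag{7.17}$$

**Reduction to a minimization.** Let
$$n=\lceil d/2\rceil,\qquad p_0=\frac{Kd^{-\delta}}{4n},\qquad p_1=\frac{3K}n,\qquad \mathcal D=1+p_0L_{z_0}.$$
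Among positive measures on $I$ with $|\nu_i|=p_i$, minimize
$$Q=E_0(\Delta^2/\mathcal D),\qquad\Delta=\int L_z\,d(\nu_1-\nu_0).$$
A minimizer exists by weak compactness.

Under prior $i$, draw $n$ components independently from
$$(1-p_0-p_i)\,\delta_0+p_0\pi_{z_0}+\int\pi_z\,d\nu_i.$$
Add $K_0-\lceil Kd^{-\delta}\rceil$ fixed components equal to $\theta^\star$. With probability tending to $1$, prior $i$ produces a signal in $H_i$.

The marginal density under prior $0$ is at least $\mathcal D/2$. So the chi-square divergence between the marginals is at most $4Q+4p_1^2$. Since $np_1^2\to0$, it suffices to show that $Q\le d^{-1-\delta}$ eventually.

**Bound on $Q$.** Suppose that $Q>d^{-1-\delta}$ along a subsequence. Let
$$G(z)=E_0(L_z\Delta/\mathcal D),\qquad G^*=\max_IG.$$
By optimality, $\nu_1$ is carried by the minimum points of $G$ on $I$, and $\nu_0$ by its maximum points. Therefore $Q=p_1\min_IG-p_0G^*$, which implies
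$$G^*\ge Q/p_1,\qquad\min_IG\ge G^*d^{-\delta}/12. \tag{7.18}$$
Since $\mathcal D\ge(p_0L_{z_0})^\beta$, the Cauchy–Schwarz inequality gives
$$|G(z)/G^*|^2\le p_1^2\,Q^{-1}p_0^{-\beta}\,E_0\,|L_z|^2L_{z_0}^{-\beta}. \tag{7.19}$$

Put $W=\frac12\log(1/\ell)$ and $c=2(1-\beta)\mu$. For $\omega=x+iy$ with $|x|\le W$, define
$$\xi=\ell(1-\cosh\omega),\qquad v(\omega)=T^{-2}\log\big|G(T(\mu+\xi))/G^*\big|^2.$$
The function $v$ is subharmonic, even and $2\pi i$-periodic. By (7.18), $v\le0$ on $x=0$, and $v(0)\ge-2\delta-o(1)$. By (7.17) and (7.19),
$$v\le\mathcal E(\mu)+2\delta+c\operatorname{Re}\xi+|\xi|^2+o(1).$$

On $x=W$ we have $|\xi|^2\le4\ell$. Also $\mathcal E(\mu)=O(\ell)$. Hence, on that line and for large $d$,
$$v\le C'\ell-c\ell\cosh W\cos y,$$
where $C'$ depends only on $b$ and $\tau$. The maximum principle on the cylinder $0\le x\le W$ gives
$$v(\omega)\le C'\ell x/W-c\ell\coth W\,\sinh x\,\cos y.$$

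Choose $\ell$ so small that $W\ge\max(2,4C'/c)$. Then $v\le-c\ell|x|/4$ on the circle $|\omega|=1$. The sub-mean-value inequality gives $v(0)\le-c\ell/(2\pi)$. This contradicts $v(0)\ge-2\delta-o(1)$ once $\delta<c\ell/(4\pi)$. ∎
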